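# Sharp Performance Bounds for Reduced-Rank Estimation in a Perturbed Ill-Conditioned Stochastic Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear estimation in the model $\mathbf y=H\mathbf x+\sqrt\epsilon\,\mathbf n$ when only a perturbed version of an ill-conditioned $H\in\mathbb R^{n\times m}$ is available. Piotrowski and Yamada bounded the effect of perturbed singular vectors on the mean-square-error (MSE) of the rank-$r$ MMSE and truncated SVD estimators, assuming well separated leading singular values. They also argued that the full-rank MMSE estimator is likely to perform worse. We remove the separation assumption and replace their bounds by at least $m$ times smaller ones, which for $m\ge 2r$ give the exact worst case. We then give sufficient conditions for rank reduction to lower the MSE that do not involve the perturbed singular vectors and have optimal leading constants. For Gaussian perturbations we determine the probability that rank reduction fails, up to constant factors and, for small perturbations, asymptotically exactly. Its decay exponent is $(n-r)(m-r)$.

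**Keywords:** reduced-rank estimation, mismatched MMSE estimator, truncated SVD, matrix perturbation theory

## 1. Introduction

The linear minimum mean-square-error (MMSE) estimator loses its optimality when it is built from an inexact array response matrix. A classical remedy is to reduce its rank [2, 3].

Piotrowski and Yamada [1] analyzed this remedy at high signal-to-noise ratio. They first solved a simplified model in which only the singular values are perturbed. Their main result [1, Theorem 1] treats generic perturbations in two steps. It bounds the distance between the true MSE of a reduced-rank estimator and its MSE in the simplified model, and it gives a condition for the reduced-rank MMSE estimator to be at least as good as the MMSE estimator. The bounds require gaps between all leading singular values and grow with their spread. The condition involves the perturbed singular vectors and is algebraically equivalent to its conclusion. Its probability is discussed only informally.

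We know of no later strengthening of that theorem. Related work includes approximate analysis of full-rank MMSE receivers with channel errors [4], MMSE estimation with omitted unknowns [5], and data-driven rank reduction of channel estimates [6]. There are also perturbation bounds for low-rank approximations [7, 8], some without singular value gaps, and for low-rank approximations of inverses [9]. These bound matrix approximation errors, not the MSE differences studied here.

We improve both steps of [1, Theorem 1]. Theorem 1 gives sharp bounds without separation of the leading singular values. Theorem 2 certifies the benefit of rank reduction from the singular values and the norm of the perturbation alone. Theorem 3 locates the threshold at which the benefit appears, and Theorem 4 determines its probability.

Section 2 fixes notation. Section 3 defines the ill-conditioned setting and recalls the result of [1]. Section 4 states our results, Section 5 evaluates them on the example of [1], and Section 6 concludes. Proofs are in Appendices A–G, and the known facts they use are in Appendix H.

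## 2. Preliminaries

### 2.1. Stochastic Linear Model

Let $\mathbf y=H\mathbf x+\sqrt\epsilon\,\mathbf n$, where $\epsilon>0$ and the random vectors $\mathbf x,\mathbf n$ are uncorrelated, with zero means and identity covariance matrices. Fix $1\le r<m\le n$ and put $k=\min\{r,m-r\}$. The available matrix is $\widetilde H=H+\Delta$, and $\delta=\|\Delta\|_2$ is the spectral norm of the perturbation. Fix any singular value decompositions
$$H=M\Gamma N^t,\qquad \widetilde H=U\Sigma V^t,$$
with singular values $\gamma_1\ge\dots\ge\gamma_m\ge0$ and $\sigma_1\ge\dots\ge\sigma_m\ge0$. We set $\sigma_j=0$ for $j>m$.

The columns of $U,V$ are $u_i,v_i$. We write $U=(U_1,U_2)$, where $U_1$ has $r$ columns, and likewise for $V,M,N$. The corresponding diagonal blocks of $\Gamma$ are $\Gamma_1\in\mathbb R^{r\times r}$ and $\Gamma_2\in\mathbb R^{(n-r)\times(m-r)}$, and similarly for $\Sigma$. Finally, $\Delta_{ij}=M_i^t\Delta N_j$ for $i,j\in\{1,2\}$.

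### 2.2. MMSE, $r$-MMSE and $r$-SVD Estimators

The MSE of the estimate $W\mathbf y$ is
$$J(W;H)=\|WH-I_m\|_F^2+\epsilon\|W\|_F^2 .$$
With $x_i=\sigma_i/(\sigma_i^2+\epsilon)$ and $f_i=\sigma_i/(\sigma_i^2+\eta)$, define
$$W_{MMSE}=\sum_{i=1}^m x_iv_iu_i^t,\qquad W_\eta=\sum_{i=1}^r f_iv_iu_i^t .$$
Then $W_0$ is the truncated SVD ($r$-SVD) estimator and $W_\epsilon$ is the reduced-rank MMSE ($r$-MMSE) estimator. Other values $\eta>0$ give reduced-rank ridge estimators.

The simplified model of [1] replaces $H$ by $H_0=U\Gamma V^t$. We study the error of this simplification and the gain from rank reduction:
$$D_\eta=J(W_\eta;H)-J(W_\eta;H_0),\qquad G=J(W_{MMSE};H)-J(W_\epsilon;H).$$
Let $G_0$ be the gain with $H_0$ in place of $H$, and put $\phi_i=\|H^tu_i\|$, $\psi_i=u_i^tHv_i$. Expanding the squares gives, as in [1],
$$G=\sum_{i=r+1}^m\big[x_i^2(\phi_i^2+\epsilon)-2x_i\psi_i\big],\qquad G_0=\sum_{i=r+1}^m\big[x_i^2(\gamma_i^2+\epsilon)-2x_i\gamma_i\big].\tag{1}$$

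## 3. Ill-Conditioned Model with High Signal-to-Noise Ratio

**Definition 1.** The pair $(H,\widetilde H)$ is *ill-conditioned with gap* $\kappa>1$ if $\gamma_r,\sigma_r>\kappa\sqrt\epsilon$ and $\gamma_{r+1},\sigma_{r+1}\le\sqrt\epsilon$.

In [1] the matrices must also have full rank and distinct singular values, with the leading ones pairwise separated. Moreover, for every $i\le r$ it is assumed that
$$\rho_i:=1-\delta^2/\nu_i^2>1/2,\qquad \nu_i=\min\{|\sigma_i-\gamma_j|:\ j\ge1,\ |j-i|=1\}.$$
Under these hypotheses, [1, Theorem 1] states that
$$|D_\eta|\le2\sum_{i=1}^r(1-\rho_i)\sum_{j=1}^m(f_i\gamma_j+1)^2,\qquad \eta\in\{0,\epsilon\},\tag{2}$$
and expresses the inequality $G\ge0$ through the entries of $U^tM$ and $N^tV$.

## 4. Sharp Results for Generic Perturbations

### 4.1. Objectives

We seek:

1. the largest value of $|D_\eta|$ for given $\widetilde H$ and $\delta$;
2. conditions for $G>0$ that do not involve $U$ and $V$;
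3. the probability that $G\le0$ when $\Delta$ is random.

### 4.2. Results

We begin with an eigenvalue inequality. Its case $l=1$ refines the familiar argument bounding the excess risk of principal component analysis, see [10, Proposition 2.2].

**Lemma 1.** *Let $A,B$ be symmetric matrices of size at least $2r$, with nonincreasing eigenvalues $\lambda_i$ and $\mu_i$, and let $z_i$ be corresponding orthonormal eigenvectors of $A$. If $\lambda_r>\lambda_{r+1}$ and $\|A-B\|_2\le\delta$, then*
$$\sum_{i=l}^r(\mu_i-z_i^tBz_i)\le\sum_{i=l}^r\frac{\delta^2}{\lambda_i-\lambda_{2r+1-i}},\qquad l=1,\dots,r.$$

*Proof:* See Appendix A.

**Theorem 1.** *Fix $\widetilde H$ with $\sigma_r>\sigma_{r+1}$, let $0\le\eta\le\sigma_r^2$, and put*
$$\Lambda_\eta=\sum_{i=1}^rf_i^2\left(1+\frac{2\eta}{\sigma_i(\sigma_i-\sigma_{2r+1-i})}\right).$$

1. *For every $H$, with no restriction on $\delta$,*
$$0\le D_\eta+\sum_{i=1}^rf_i^2(\sigma_i-\gamma_i)^2\le\delta^2\Lambda_\eta,\qquad\text{and hence}\qquad |D_\eta|\le\delta^2\Lambda_\eta.\tag{3}$$
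2. *If $m\ge2r$, then for every $0\le\delta\le\sigma_r-\sigma_{r+1}$,*
$$\max_{H:\ \|H-\widetilde H\|_2=\delta}|D_\eta|=\delta^2\Lambda_\eta .$$
3. *For any $m>r$, if $\sigma_1>\dots>\sigma_{r+1}$, this maximum equals $\delta^2\Lambda_0=\delta^2\sum_{i\le r}\sigma_i^{-2}$ for $\eta=0$ and all sufficiently small $\delta$. For $\eta>0$ it is at least $(1-\eta/\sigma_r^2-o(1))\,\delta^2\sum_{i\le r}f_i^2$ as $\delta\to0$.*

*Proof:* See Appendix B.

Under Definition 1 the theorem covers both $r$-SVD and $r$-MMSE, and $\Lambda_\epsilon\le\big(1+\frac2{\kappa(\kappa-1)}\big)\sum_{i\le r}f_i^2$. Thus part 3 shows that, even for $m<2r$, the constant $\Lambda_\epsilon$ is optimal up to a factor $1+O(\kappa^{-2})$. Evaluating the bound requires only $\widetilde H$ and an upper bound on $\delta$.

**Remark 1 (comparison with (2)).** Under the hypotheses of [1] one has $\nu_i\le\sigma_i-\gamma_{i+1}\le\sigma_i$ and $\sigma_i-\sigma_{i+1}\ge\nu_i-\delta>(1-2^{-1/2})\nu_i$. Put $t=f_i\sigma_i$, so that $\eta f_i^2=t(1-t)$. The $i$-th term of $\Lambda_\eta$, multiplied by $\nu_i^2$, is then at most
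$$t^2+(4+2\sqrt2)\,t(1-t)=2-\big((1+\sqrt2)t-\sqrt2\big)^2\le2 .$$
Therefore $\delta^2\Lambda_\eta\le2\sum_i(1-\rho_i)$. The whole factor $\sum_j(f_i\gamma_j+1)^2\ge m$ can thus be deleted from (2).

The next theorem shows that the simplified model is the least favorable one for rank reduction, up to a second-order term.

**Theorem 2.** *Under Definition 1,*
$$G\ \ge\ G_0-\|V_1^tN_2\|_F^2\ \ge\ G_0-R,\qquad R=\sum_{j=1}^{k}\frac{\delta^2}{(\sigma_{r+1-j}-\gamma_{r+1})^2}.\tag{4}$$
*In particular, $r$-MMSE has strictly lower MSE than MMSE whenever $G_0>R$. For no $n,m,r,\kappa$ can $R$ in (4) be replaced by $cR$ with $c<1$.*

*Proof:* See Appendix C.

**Remark 2.** Any guarantee of $G>0$ based only on the singular values and an upper bound on $\delta$ must require $G_0>0$. Indeed, $H_0$ has the same singular values as $H$ and is no farther from $\widetilde H$. By Theorem 2, this necessary condition is sufficient up to the margin $R$.

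We now compare the perturbation directly with the discarded part of $H$. Define
$$a=\|\Delta_{22}\|_F,\qquad b=\|\Gamma_2\|_F=\Big(\sum_{i>r}\gamma_i^2\Big)^{1/2},\qquad \hat a=\|U_2^t\Delta V_2\|_F,\qquad \hat b=\|U_2^tHV_2\|_F,$$
$$\omega=\epsilon^{-1}\min\{(\sigma_{r+1}+\delta)^2,\ 25\|\Delta\|_F^2\}.$$

**Lemma 2.** *For arbitrary $H$ and $\Delta$:*

1. *if $\sigma_{r+1}\le\sqrt\epsilon$, then $(4+4/\sqrt3)\,\epsilon\,G\ge\hat a^2-(1+\sqrt3)^2\hat b^2$;*
2. *if $G\le0$, then $\hat a\le(1+2\sigma_{r+1}^2/\epsilon)\,\hat b$;*
3. *if $\omega\le1/2$ and $|\hat a-\hat b|>2\omega\hat b$, then $G$ is nonzero and has the sign of $\hat a-\hat b$.*

*Proof:* See Appendix D.

The following lemma eliminates $U$ and $V$. Second-order expansions of this type for small singular values go back to Stewart [11].

**Lemma 3.** *Suppose that $g=\gamma_r-\gamma_{r+1}-\delta>0$. Put $\theta=\delta/g$, $\xi=\sqrt k\,\gamma_r\theta^2$ and $T=\Delta_{21}\Gamma_1^{-1}\Delta_{12}$. Then*
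$$|\hat a-a|\le2\xi,\qquad b-3\xi\le\hat b\le b+\xi.\tag{5}$$
*If also $\theta\le1$, then, with $C$ depending only on $m$,*
$$\big|\hat a-\|\Delta_{22}-2T\|_F\big|+\big|\hat b-\|\Gamma_2+T\|_F\big|\le C(b+\delta)\theta^2.\tag{6}$$

*Proof:* See Appendix E.

**Theorem 3.** *Let $g>0$ and $\xi$ be as in Lemma 3.*

1. *If $\sigma_{r+1}\le\sqrt\epsilon$ and $a>(1+\sqrt3)\,b+5\xi$, then $G>0$. The constant $1+\sqrt3$ cannot be lowered.*
2. *If $\omega\le1/2$ and $|a-b|>2\omega b+5\xi$, then $G$ is nonzero and has the sign of $a-b$.*

*Proof:* See Appendix F.

At high signal-to-noise ratio, $\xi\approx\sqrt k\,\delta^2/\gamma_r$. For small perturbations, part 2 therefore places the threshold at $\|\Delta_{22}\|_F^2=\sum_{i>r}\gamma_i^2$. Rank reduction helps above it and hurts below it, up to the stated margin.

### 4.3. Case Study: Gaussian Perturbations

The next result makes precise the claim of [1] that MMSE is likely to be worse than $r$-MMSE. It imposes no condition on the realization of $\widetilde H$.

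**Theorem 4.** *Fix $n,m,r$ and $\kappa>1$. Let $H$ satisfy $\gamma_r\ge\kappa\sqrt\epsilon$ and $\gamma_{r+1}\le\sqrt\epsilon$, and let $\Delta$ have independent $\mathcal N(0,s^2)$ entries, where $0<s\le\sqrt\epsilon$. Put*
$$p=(n-r)(m-r),\qquad \tau=\frac bs+\frac s{\gamma_r}.$$
*There are $c,C>0$, depending only on $n,m,r,\kappa$, such that*
$$c\min\{1,\tau\}^p\le\mathbf P(G\le0)\le C\min\{1,\tau\}^p.\tag{7}$$
*Moreover, as $s/\sqrt\epsilon\to0$, uniformly over all such $H$,*
$$\mathbf P(G\le0)=(1+o(1))\ \mathbf P\Big(\|\Delta_{22}\|_F\le\big\|\Gamma_2+\Delta_{21}\Gamma_1^{-1}\Delta_{12}\big\|_F\Big).\tag{8}$$

*Proof:* See Appendix G.

**Remark 3.** By (7), $r$-MMSE beats MMSE with probability tending to one if and only if $b/s\to0$ and $s/\gamma_r\to0$. The two norms in (8) are independent, and $\|\Delta_{22}\|_F^2/s^2$ has the $\chi^2_p$ distribution. Hence, if $s/\sqrt\epsilon\to0$ and $b/s\to b_0$, the failure probability tends to $\mathbf P(\chi_p^2\le b_0^2)$. If $H$ has rank exactly $r$, it is of order $(s/\gamma_r)^p$. The exponent $p$ is the codimension of the set of rank-$r$ matrices. Codimension plays a similar role in the probabilistic analysis of condition numbers [12].

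## 5. Numerical Example

We use the rounded data of [1, Section 6]: $n=m=4$, $r=3$, $\epsilon=4.928\cdot10^{-4}$, $\delta=0.034$, and
$$(\gamma_i)=(3.889,\,2.426,\,0.923,\,0.003),\qquad(\sigma_i)=(3.894,\,2.435,\,0.934,\,0.022).$$
These give $\Lambda_0\approx\Lambda_\epsilon\approx1.381$ and $R\approx0.0013$. The value $G_0\approx0.115$ is reported in [1].

| Quantity | Theorem 1 of [1] | This paper |
|---|---|---|
| Bound on $\lvert D_\epsilon\rvert$ | $0.1404$ | $0.0016$ |
| Bound on $\lvert D_0\rvert$ | $0.1405$ | $0.0016$ |
| Lower bound on $G$ without singular vectors | none | $0.11$ |

The realization simulated in [1] has $G\approx0.269$. Its reduced-rank MSEs are $1.0013$ in the generic model and $1.0008$ in the simplified model, in agreement with (3). The latter value is printed in [1] as $1.008$, but direct evaluation from the data above gives $1.0008$.

## 6. Conclusion

We obtained sharp bounds on the effect of perturbed singular vectors on reduced-rank estimators, with no separation of the leading singular values. We also determined when, and with what probability, rank reduction improves on the MMSE estimator. For $m<2r$ the optimal constant for $r$-MMSE is identified only up to a factor $1+O(\kappa^{-2})$. Its exact value remains open, as does the dependence of the constants in (7) on the dimensions.

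## Appendix A. Proof of Lemma 1

Work in the basis $(z_i)$, and first let $l=1$. Let $P$ project onto the first $r$ coordinates, and let $Q$ project onto the span of $r$ leading eigenvectors of $B$. The left-hand side equals
$$\operatorname{tr}[(Q-P)B]=\operatorname{tr}[(Q-P)(B-A)]+\operatorname{tr}[(Q-P)A].$$
Let $t_1\le\dots\le t_r$ be the sines of the principal angles between the ranges of $P$ and $Q$. By Facts 2 and 3, the first trace is at most $2\delta\sum_it_i$. Writing $A=\operatorname{diag}(A_1,A_2)$, the same facts bound the second:
$$-\operatorname{tr}[A_1(I-Q_{11})]+\operatorname{tr}[A_2Q_{22}]\le-\sum_{i=1}^r(\lambda_i-\lambda_{2r+1-i})t_i^2 .$$
The claim follows from $2\delta t-ht^2\le\delta^2/h$ for $h>0$.

For general $l$, delete the first $l-1$ rows and columns of $A$ and $B$, and apply the case just proved with $r'=r-l+1$. The new eigenvalues satisfy $\lambda'_j=\lambda_{j+l-1}$ and, by Fact 1, $\mu'_j\ge\mu_{j+l-1}$. For $i=j+l-1$ we have $\lambda'_{2r'+1-j}=\lambda_{2r+1-i}$, which gives the result. ∎

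## Appendix B. Proof of Theorem 1

Put $d_i=\sigma_i-\gamma_i$, $g_i=\sigma_i-\sigma_{2r+1-i}$ and
$$c_i=f_i(1-f_i\sigma_i)=\frac{\eta\sigma_i}{(\sigma_i^2+\eta)^2}=\frac{\eta f_i^2}{\sigma_i},$$
so that $\Lambda_\eta=\sum_{i\le r}(f_i^2+2c_i/g_i)$. For $i\le r$, row $i$ of $V^t(W_\eta H-I)$ is $(f_i\sigma_i-1)v_i^t-f_iu_i^t\Delta$. Hence
$$\|W_\eta H-I\|_F^2=m-r+\sum_{i\le r}\big[(1-f_i\sigma_i)^2+2c_i(\sigma_i-\psi_i)+f_i^2\|\Delta^tu_i\|^2\big].\tag{9}$$
For $H_0$, the quantities $\sigma_i-\psi_i$ and $\|\Delta^tu_i\|^2$ become $d_i$ and $d_i^2$. Subtracting,
$$D_\eta+\sum_{i\le r}f_i^2d_i^2=\sum_{i\le r}f_i^2\|\Delta^tu_i\|^2+2\sum_{i\le r}c_i(\gamma_i-\psi_i).\tag{10}$$

**Upper bound.** Apply Lemma 1 to
$$A=\begin{pmatrix}0&\widetilde H\\\widetilde H^t&0\end{pmatrix},\qquad B=\begin{pmatrix}0&H\\H^t&0\end{pmatrix},\qquad z_i=\frac1{\sqrt2}\begin{pmatrix}u_i\\v_i\end{pmatrix}\quad(i\le m).$$
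For $j\le m$ we have $\lambda_j=\sigma_j$ and $\mu_j=\gamma_j$, while $\lambda_j\le0$ for $j>m$. Thus
$$\sum_{i=l}^r(\gamma_i-\psi_i)\le\delta^2\sum_{i=l}^rg_i^{-1},\qquad l=1,\dots,r.$$
The function $\eta\sigma/(\sigma^2+\eta)^2$ is nonincreasing for $\sigma^2\ge\eta/3$, so $0=:c_0\le c_1\le\dots\le c_r$. Multiplying by $c_l-c_{l-1}$ and summing over $l$ gives $\sum c_i(\gamma_i-\psi_i)\le\delta^2\sum c_i/g_i$. Therefore (10) is at most $\delta^2\Lambda_\eta$.

**Lower bound.** For $\eta=0$ we have $c_i=0$, so (10) is nonnegative. Let $\eta>0$ and $h(t)=\eta/(t^2+\eta)$. The noise term cancels in $D_\eta$, so we may compute $D_\eta$ with noise power $\eta$. Then Fact 5 and (9) give
$$J(W_\eta;H)\ge m-r+\sum_{i\le r}h(\gamma_i),\qquad J(W_\eta;H_0)=m-r+\sum_{i\le r}\big[h(\sigma_i)+2c_id_i+f_i^2d_i^2\big].$$
Since $\sigma_i^2\ge\eta$,
$$h(\gamma_i)-h(\sigma_i)-2c_id_i=\frac{\eta d_i^2(\sigma_i^2+2\sigma_i\gamma_i-\eta)}{(\gamma_i^2+\eta)(\sigma_i^2+\eta)^2}\ge0 .$$
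So (10) is again nonnegative. As $|d_i|\le\delta$, this proves (3).

**Part 2.** The index pairs $(i,2r+1-i)$, $i\le r$, are disjoint. Choose $w_i=(\cos\vartheta_i,\sin\vartheta_i)^t$ with $\sin\vartheta_i=\delta/g_i\le1$. Obtain $U^tHV$ from $\Sigma$ by replacing its block on the $i$-th pair by $\sigma_{2r+1-i}I_2+g_iw_iw_i^t$. This preserves the singular values, so $d_i=0$. The corresponding block of $U^t\Delta V$ is
$$\delta\begin{pmatrix}\sin\vartheta_i&-\cos\vartheta_i\\-\cos\vartheta_i&-\sin\vartheta_i\end{pmatrix}.$$
Hence $\|\Delta\|_2=\|\Delta^tu_i\|=\delta$ and $\gamma_i-\psi_i=\delta^2/g_i$. By (10), $D_\eta=\delta^2\Lambda_\eta$.

**Part 3.** Let $S$ be the matrix of size $r+1$ with ones on the superdiagonal and zeros elsewhere. Let $K$ be skew-symmetric and tridiagonal of the same size, so that it has $r$ free entries. Let $U^t\Delta V$ have leading block $\delta Se^K$ and zeros elsewhere. Its first $r$ rows are orthogonal and of length $\delta$, and the other rows vanish.

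Simple positive singular values are analytic functions of the matrix. Near $(K,\delta)=(0,0)$ we therefore have, for $i\le r$,
$$\gamma_i=\psi_i+\delta^2q_i(K,\delta),\qquad\psi_i=\sigma_i-\delta(e^K)_{i+1,i},$$
with $q_i$ analytic. At the origin, the Jacobian of $(e^K)_{i+1,i}-\delta q_i(K,\delta)$ with respect to the entries $K_{i+1,i}$ is the identity. The implicit function theorem gives $K(\delta)\to0$ for which $d_1=\dots=d_r=0$. By (10),
$$D_\eta=\delta^2\sum_{i\le r}\big[f_i^2+2c_iq_i(K(\delta),\delta)\big].$$
This settles the case $\eta=0$.

For $K=0$, the leading block of $U^tHH^tU$ is tridiagonal, with entries $\sigma_i^2+\delta^2$ at $(i,i)$ and $-\delta\sigma_{i+1}$ at $(i,i+1)$ for $i\le r$. The second-order expansion of its simple eigenvalues gives
$$2q_i(0,0)=\frac{\sigma_i}{\sigma_i^2-\sigma_{i+1}^2}-\frac{\sigma_i}{\sigma_{i-1}^2-\sigma_i^2},$$
where the last term is absent for $i=1$. Using $c_i\sigma_i=\eta f_i^2$ and $f_{i+1}\sigma_{i+1}\le f_i\sigma_i$, we conclude that
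$$2\sum_{i\le r}c_iq_i(0,0)\ge-\eta\sum_{i<r}\frac{f_{i+1}^2-f_i^2}{\sigma_i^2-\sigma_{i+1}^2}\ge-\frac\eta{\sigma_r^2}\sum_{i\le r}f_i^2 .\qquad∎$$

## Appendix C. Proof of Theorem 2

**First inequality.** Let $X=\operatorname{diag}(x_{r+1},\dots,x_m)$, $\bar U=(u_{r+1},\dots,u_m)$ and $\varphi(t)=2t-t^2$. By (1),
$$G=\|X\bar U^tH-V_2^t\|_F^2-(m-r)+\epsilon\|X\|_F^2,\qquad G_0=\epsilon\|X\|_F^2-\sum_{i>r}\varphi(x_i\gamma_i).$$
Let $z_1\ge z_2\ge\dots$ be the singular values of $Z=X\bar U^tHN_2$. Right multiplication by $N_2$ does not increase the Frobenius norm. Also $\|V_2^tN_2\|_2\le1$ and $\|V_2^tN_2\|_F^2=m-r-\|V_1^tN_2\|_F^2$. Fact 2 therefore gives
$$\|X\bar U^tH-V_2^t\|_F^2\ge\|Z-V_2^tN_2\|_F^2\ge m-r-\|V_1^tN_2\|_F^2-\sum_j\varphi(z_j).$$

Since $\sigma_{r+1}\le\sqrt\epsilon$, we have $(2\sqrt\epsilon)^{-1}\ge x_{r+1}\ge\dots\ge x_m$. The $j$-th singular value of $\bar U^tHN_2$ is at most $\gamma_{r+j}\le\sqrt\epsilon$. By Fact 4, $\prod_{j\le l}z_j\le\prod_{j\le l}x_{r+j}\gamma_{r+j}$ for every $l$, and both sequences lie in $[0,1/2]$. The function $\varphi(e^u)=2e^u-e^{2u}$ is increasing and convex for $e^u\le1/2$. By Fact 4 again, $\sum_j\varphi(z_j)\le\sum_{i>r}\varphi(x_i\gamma_i)$, which proves the first inequality.

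**Second inequality.** We follow Wedin's argument [13]. For $l\le r$, let $U_{[l]},V_{[l]}$ consist of the first $l$ columns of $U,V$, and let $\Sigma_{[l]}=\operatorname{diag}(\sigma_1,\dots,\sigma_l)$. Then
$$\Sigma_{[l]}V_{[l]}^tN_2=U_{[l]}^t\Delta N_2+U_{[l]}^tM_2\Gamma_2,\qquad\Sigma_{[l]}U_{[l]}^tM_2=V_{[l]}^t\Delta^tM_2+V_{[l]}^tN_2\Gamma_2^t .$$
Taking norms shows that, whenever $\sigma_l>\gamma_{r+1}$,
$$\max\{\|V_{[l]}^tN_2\|_2,\ \|U_{[l]}^tM_2\|_2\}\le\frac{\delta}{\sigma_l-\gamma_{r+1}}.\tag{11}$$
The matrix $V_1^tN_2$ has $k$ singular values. By Fact 1, the $j$-th is at most $\|V_{[r+1-j]}^tN_2\|_2$. Hence $\|V_1^tN_2\|_F^2\le R$.

**Optimality.** Let $\epsilon=1$, fix $\vartheta\in(0,\pi/2)$, and build $\widetilde H$ and $H$ from $k$ diagonal copies of, respectively,
$$\begin{pmatrix}L&0\\0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}L\cos\vartheta\\2\sin\vartheta\end{pmatrix}(\cos\vartheta,\ \sin\vartheta).$$
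Append $r-k$ diagonal entries $L$ to both and pad with zeros. Definition 1 holds for large $L$. Here $\gamma_{r+1}=0$, and (1) gives $G_0-G=k\sin^2\vartheta$. Each block of $\Delta$ has squared Frobenius norm $L^2\sin^2\vartheta+1$, so $R\le k(\sin^2\vartheta+L^{-2})$. Thus $(G_0-G)/R\to1$ as $L\to\infty$. ∎

## Appendix D. Proof of Lemma 2

Dividing $H$, $\Delta$ and $\sqrt\epsilon$ by the same number does not change $G$, so assume $\epsilon=1$. Put $\hat H=U_2^tHV_2$ and $\hat\Delta=U_2^t\Delta V_2$. Then $\hat H+\hat\Delta=\Sigma_2$.

**Part 1.** Let $\lambda=4+4/\sqrt3$ and $\mu=(1+\sqrt3)^2=4+2\sqrt3$. The off-diagonal entries of $\hat H$ and $\hat\Delta$ differ only in sign, so
$$\hat a^2-\mu\hat b^2\le\sum_{i>r}\big[(\sigma_i-\psi_i)^2-\mu\psi_i^2\big].$$
Since $\phi_i^2\ge\psi_i^2$, it suffices by (1) to prove
$$\lambda\big[x^2(1+\psi^2)-2x\psi\big]\ge(\sigma-\psi)^2-\mu\psi^2$$
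for all real $\psi$, where $\sigma\in[0,1]$, $w=1+\sigma^2$ and $x=\sigma/w$. The difference of the two sides is
$$(\lambda x^2+\mu-1)\psi^2-2x(\lambda-w)\psi+x^2(\lambda-w^2).$$
On $[1,2]$ we have $x^2=(w-1)/w^2\ge(w-1)/4$ and $\lambda>w^2$. The discriminant is therefore nonpositive provided that
$$\Phi(w)=\Big(\frac{\lambda(w-1)}4+\mu-1\Big)(\lambda-w^2)-(\lambda-w)^2\ge0 .$$
Now $\Phi''(w)=-\lambda w-\lambda(w-1)/2-2\mu<0$ on $[1,2]$, while $\Phi(1)=(\lambda-1)(\mu-\lambda)>0$ and $\Phi(2)=0$. Concavity proves the claim.

**Part 2.** Let $X$ have the shape of $\Sigma_2$ and diagonal entries $x_{r+1},\dots,x_m$. By (1),
$$G=\|X-\hat H\|_F^2-\hat b^2+\sum_{i>r}x_i^2\phi_i^2.$$
If $G\le0$, then $\|X-\hat H\|_F\le\hat b$, and so $\|X\|_F\le2\hat b$. Since $\sigma_i-x_i=\sigma_i^2x_i$,
$$\hat a=\|\Sigma_2-\hat H\|_F\le\hat b+\sigma_{r+1}^2\|X\|_F\le(1+2\sigma_{r+1}^2)\hat b .$$

**Part 3.** If $\hat a>\hat b$, then $\sigma_{r+1}\le\hat a+\hat b\le2\|\Delta\|_F$. Hence $\sigma_{r+1}^2\le\omega$, and part 2 gives $G>0$.

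Now let $\hat a<\hat b$ and suppose that $G\ge0$. We first show that $\omega=(\sigma_{r+1}+\delta)^2$. Only the case $\omega=25\|\Delta\|_F^2\le1/2$ needs an argument. Put $w_i=1+\sigma_i^2$ and $e_i=u_i^t\Delta v_i$. Then $\psi_i=\sigma_i-e_i$ and $\phi_i^2=\sigma_i^2-2\sigma_ie_i+\|\Delta^tu_i\|^2$, so
$$G=\sum_{i>r}\left[\frac{2\sigma_ie_i+\sigma_i^2\|\Delta^tu_i\|^2}{w_i^2}-\frac{\sigma_i^2}{w_i}\right]\le\sum_{i>r}\left[4e_i^2-\frac{\sigma_i^2}{2w_i}\right].$$
Here we used $2\sigma_ie_i\le\sigma_i^2/4+4e_i^2$ and $\delta^2\le1/4$. Thus $\sigma_{r+1}^2/w_{r+1}\le8\|\Delta\|_F^2\le1/2$. This gives $w_{r+1}\le2$, then $\sigma_{r+1}\le4\|\Delta\|_F$, and so $(\sigma_{r+1}+\delta)^2\le25\|\Delta\|_F^2$, as required.

Consequently $\phi_i^2\le\omega$ and $\sigma_i^2\le\omega$ for $i>r$. For $X'=(1+\omega)X$, formula (1) yields
$$\|X'-\hat H\|_F^2-\hat b^2\ge(1+\omega)G\ge0.$$
The diagonal entries of $X'$ lie in $[\sigma_i,(1+\omega)\sigma_i]$. Therefore
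$$\hat b\le\|X'-\hat H\|_F\le\hat a+\omega\|\Sigma_2\|_F\le\hat a+2\omega\hat b,$$
which contradicts the hypothesis. ∎

## Appendix E. Proof of Lemma 3

Multiplying $U_2,V_2$ on the right by orthogonal matrices does not change $\hat a,\hat b$. By polar decomposition we may thus assume that $C_U=U_2^tM_2$ and $C_V=N_2^tV_2$ are symmetric positive semidefinite.

Put $S_U=U_2^tM_1$ and $S_V=N_1^tV_2$. Since $\sigma_r-\gamma_{r+1}\ge g$, both have norm at most $\theta$ by (11) and Fact 3. From $C_U^2=I-S_US_U^t$ and $C_V^2=I-S_V^tS_V$, the matrices $I-C_U$ and $I-C_V$ have rank at most $r$ and norm at most $\theta^2$. We have
$$U_2^tHV_2=S_U\Gamma_1S_V+C_U\Gamma_2C_V,\tag{12}$$
$$U_2^t\Delta V_2=S_U(\Delta_{11}S_V+\Delta_{12}C_V)+C_U\Delta_{21}S_V+C_U\Delta_{22}C_V.\tag{13}$$
With $Y=U_2^t\widetilde HV_2$, which has norm $\sigma_{r+1}$, we also have
$$S_U\Gamma_1=YS_V^t-(S_U\Delta_{11}+C_U\Delta_{21}),\qquad\Gamma_1S_V=S_U^tY-(\Delta_{11}S_V+\Delta_{12}C_V).\tag{14}$$
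The two brackets in (14) equal $U_2^t\Delta N_1$ and $M_1^t\Delta V_2$, so their norms are at most $\delta$.

**Proof of (5).** The first two terms of (13) have rank at most $k$ and norm at most $\theta\delta\le\gamma_r\theta^2$. Hence $\hat a\le a+2\xi$. Exchanging the bases $(U,V)$ and $(M,N)$ gives $a\le\hat a+2\xi$.

By (14), $\|S_U\Gamma_1\|_2\le\theta(\sigma_{r+1}+g)\le\theta\gamma_r$. The first term of (12) therefore has Frobenius norm at most $\xi$. The second has Frobenius norm at most $b$ and differs from $\Gamma_2$ by at most $2\sqrt k\,\theta^2\gamma_{r+1}\le2\xi$.

**Proof of (6).** As $\sigma_{r+1}\le b+\delta$ and $\theta\le1$, (14) gives
$$S_U\Gamma_1=-\Delta_{21}+O((b+\delta)\theta),\qquad\Gamma_1S_V=-\Delta_{12}+O((b+\delta)\theta).$$
Since $\delta\|\Gamma_1^{-1}\|_2\le\theta$, both $S_U\Delta_{12}$ and $\Delta_{21}S_V$ equal $-T+O((b+\delta)\theta^2)$. It follows that $S_U\Gamma_1S_V=T+O((b+\delta)\theta^2)$. Up to errors of this order, (12) equals $\Gamma_2+T$ and (13) equals $\Delta_{22}-2T$. ∎

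## Appendix F. Proof of Theorem 3

**Part 1.** If $G\le0$, then Lemma 2(1) and (5) give
$$a\le(1+\sqrt3)(b+\xi)+2\xi\le(1+\sqrt3)b+5\xi .$$
For optimality, take $\epsilon=1$ and diagonal $H,\widetilde H$ whose first $r$ entries equal $L$. Let $\gamma_{r+1}=2-\sqrt3$ and $\sigma_{r+1}=1$, with all other entries zero. Then $G=0$ by (1), and $a=\sqrt3-1=(1+\sqrt3)b$. Since $\xi\to0$ as $L\to\infty$, no smaller constant is valid.

**Part 2.** We combine Lemma 2(3) with (5). If $G\le0$, then
$$a\le(1+2\omega)(b+\xi)+2\xi\le(1+2\omega)b+4\xi.$$
If $G\ge0$, then
$$a\ge(1-2\omega)(b-3\xi)-2\xi\ge(1-2\omega)b-5\xi .\qquad∎$$

## Appendix G. Proof of Theorem 4

Assume $\epsilon=1$. Constants $c,C$ may change from line to line and depend only on $n,m,r,\kappa$. The matrix $\Xi=M^t\Delta N/s$ has independent standard normal entries. Put $t=\|\Xi\|_F$, $\bar\tau=\min\{1,\tau\}$ and $\beta=\|\Gamma_2+T\|_F$. Note that $\gamma_r-\gamma_{r+1}\ge c_*\gamma_r$, where $c_*=1-1/\kappa$.

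**Upper bound in (7).** For every $\Delta$,
$$|\hat a-a|+|\hat b-b|\le C\delta^2/\gamma_r.\tag{15}$$
For $\delta\le c_*\gamma_r/2$ this follows from (5). Otherwise $\delta\le C\delta^2/\gamma_r$, and it follows from $a,\hat a\le\sqrt m\,\delta$ and $|\hat b-b|\le\hat a+\|\Sigma_2-\Gamma_2\|_F\le2\sqrt m\,\delta$.

Since $\delta\le st$ and $\sigma_{r+1}\le1+t$, Lemma 2(2) and (15) show that $\mathcal A=\{G\le0\}$ is contained in
$$\mathcal F=\{\|\Xi_{22}\|_F\le C(1+t)^4\tau\}.$$
The part of $\mathcal F$ with $j\le t<j+1$ has volume at most $C\tau^p(j+2)^{nm+3p}$, and the density of $\Xi$ there is at most $e^{-j^2/2}$. We sum over $j$ if $\tau\le1$, and use $\mathbf P(t\ge L)$ if $\tau>1$. For integers $L\ge0$ this gives
$$\mathbf P(\mathcal F\cap\{t\ge L\})\le\zeta_L\bar\tau^p,\tag{16}$$
where the finite constants $\zeta_L$ do not depend on $H$ or $s$ and tend to zero as $L\to\infty$. The case $L=0$ is the upper bound.

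**Lower bound in (7).** Let $\varrho=\alpha s$, where $\alpha\in(0,1)$ is a small constant chosen below. Let $\mathcal E$ be the event that the entries $(\Delta_{21})_{1,r}$ and $(\Delta_{12})_{r,1}$ lie in $[0.6\varrho,0.7\varrho]$, and that the remaining entries of $\Delta_{11},\Delta_{12},\Delta_{21}$ have joint Euclidean norm at most $\varrho/10$. Its probability is positive and does not depend on $H$ or $s$.

On $\mathcal E$ we have $\|T\|_F\le\varrho^2/\gamma_r$ and $\beta\ge T_{1,1}\ge\varrho^2/(4\gamma_r)$. Hence
$$\alpha^2s\tau\le b+\varrho^2/\gamma_r\le\beta+2\varrho^2/\gamma_r\le9\beta.\tag{17}$$
Suppose in addition that
$$\|\Delta_{22}-2T\|_F\le\min\{\beta/4,\varrho\}.\tag{18}$$
Then $\|\Delta\|_F\le4\varrho$. For small $\alpha$ we get $\omega\le1/4$ and $\theta\le C\varrho/\gamma_r\le1$. The right-hand side of (6) is at most $C\alpha(b+\varrho^2/\gamma_r)$, with $C$ independent of $\alpha$. By (17), we can fix $\alpha$ so that this is at most $\beta/8$. Then $\hat a\le3\beta/8$ and $\hat b\ge7\beta/8$, so $\hat a<\hat b/2$. Lemma 2(3) gives $G<0$.

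Given the other blocks, (18) confines $\Xi_{22}\in\mathbb R^p$ to a ball. This ball has radius at least $c\bar\tau$ by (17), and lies within distance $3$ of the origin. Its conditional probability is thus at least $c\bar\tau^p$, which proves the lower bound.

**Proof of (8).** Define
$$\mathcal B=\{\|\Delta_{22}-2T\|_F\le\beta\},\qquad\mathcal C=\{\|\Delta_{22}\|_F\le\beta\}.$$
We have $\|T\|_F\le s^2t^2/\gamma_r$ and $\beta\le(1+t^2)s\tau$. After enlarging the constant in $\mathcal F$, both events lie in $\mathcal F$.

Given the other blocks, $\mathcal B$ and $\mathcal C$ are balls for $\Xi_{22}$ of the same radius $\beta/s$, with centers at distance $2\|T\|_F/s$. The Gaussian density is Lipschitz, so
$$|\mathbf P(\mathcal B)-\mathbf P(\mathcal C)|\le C\,\mathbb E\big[(\beta/s)^p\,\|T\|_F/s\big]\le Cs\tau^p.\tag{19}$$

Fix $L\ge1$ and let $s$ be small in terms of $L$. Constants $C_L$ may also depend on $L$. On $\{t\le L\}$, both the error in (6) and $2\omega\hat b$ are at most $C_Ls^2\tau$. By Lemma 2(3), the events $\mathcal A$ and $\mathcal B$ can differ there only if
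$$\big|\,\|\Xi_{22}-2T/s\|_F-\beta/s\,\big|\le C_Ls\tau.\tag{20}$$

- If $\tau<3L$, condition on the other blocks of $\Xi$, which have joint norm at most $L$. Then (20) describes a shell of radius at most $C_L\tau$ and volume at most $C_Ls\tau^p$. In this case also $\tau^p\le C_L\bar\tau^p$.
- If $\tau\ge3L$, then on $\{t\le L\}$ we have $\beta/s\ge\tau-(1+L^2)s$, while $\|\Xi_{22}\|_F$ and $\|\Xi_{22}-2T/s\|_F$ are at most $L+2L^2s$. For small $s$ these bounds differ by at least $\tau/2$. Hence (20) fails, and both $\mathcal A$ and $\mathcal C$ contain $\{t\le L\}$.

Using (16), and (19) in the first case, we obtain
$$|\mathbf P(\mathcal A)-\mathbf P(\mathcal C)|\le(\zeta_L+C_Ls)\,\bar\tau^p .$$
Divide by $\mathbf P(\mathcal A)\ge c\bar\tau^p$, let $s\to0$, and then let $L\to\infty$. ∎

## Appendix H. Known Results Used

Facts 1–4 can be found in [14–16]. Eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are in nonincreasing order.

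**Fact 1 (Weyl's inequality and interlacing).** One has $|\sigma_i(A)-\sigma_i(B)|\le\|A-B\|_2$. If $A'$ is obtained by deleting $j$ rows of $A$, then $\sigma_i(A')\ge\sigma_{i+j}(A)$. If $A$ is symmetric and $A'$ is obtained by deleting $j$ rows and the same columns, then $\lambda_i(A')\ge\lambda_{i+j}(A)$.

**Fact 2 (trace inequalities).** One has $|\operatorname{tr}[A^tB]|\le\|A\|_2\sum_i\sigma_i(B)$. For symmetric $A,B$ of size $q$,
$$\sum_i\lambda_i(A)\lambda_{q+1-i}(B)\le\operatorname{tr}[AB]\le\sum_i\lambda_i(A)\lambda_i(B).$$

**Fact 3 (CS decomposition).** Let $P=\operatorname{diag}(I_r,0)$, let $Q$ be an orthogonal projection of rank $r$, and let $t_i$ be the sines of the principal angles between their ranges. Apart from zeros, $Q-P$ has eigenvalues $\pm t_i$, and each of $I-Q_{11}$ and $Q_{22}$ has eigenvalues $t_i^2$. Moreover, $\|P(I-Q)\|_2=\|(I-P)Q\|_2$.

**Fact 4 (inequalities of Horn and Weyl).** For square matrices, $\prod_{j\le l}\sigma_j(AB)\le\prod_{j\le l}\sigma_j(A)\sigma_j(B)$ for all $l$. Let nonincreasing sequences $(y_j),(z_j)$ in $[0,c]$ satisfy $\prod_{j\le l}z_j\le\prod_{j\le l}y_j$ for all $l$. If $\varphi$ is continuous and increasing on $[0,c]$, and $\varphi(e^u)$ is convex for $e^u\le c$, then $\sum_j\varphi(z_j)\le\sum_j\varphi(y_j)$.

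**Fact 5 (optimality of the reduced-rank Wiener filter [2, 3]).** If $\operatorname{rank}W\le r$ and $\eta>0$, then
$$\|WH-I_m\|_F^2+\eta\|W\|_F^2\ge m-r+\sum_{i=1}^r\frac\eta{\gamma_i^2+\eta}.$$

## References

[1] T. Piotrowski, I. Yamada, Reduced-rank estimation for ill-conditioned stochastic linear model with high signal-to-noise ratio, J. Franklin Inst. (2016), doi:10.1016/j.jfranklin.2016.05.007; arXiv:2408.01117.

[2] L. L. Scharf, The SVD and reduced rank signal processing, Signal Process. 25 (1991) 113–133.

[3] Y. Hua, M. Nikpour, P. Stoica, Optimal reduced-rank estimation and filtering, IEEE Trans. Signal Process. 49 (2001) 457–469.

[4] E. Eraslan, B. Daneshrad, C.-Y. Lou, Performance indicator for MIMO MMSE receivers in the presence of channel estimation error, arXiv:1210.8191.

[5] M. Hellkvist, A. Özçelikkale, Model mismatch trade-offs in LMMSE estimation, arXiv:2105.11964.

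[6] J. Tong, Q. Guo, S. Tong, J. Xi, Y. Yu, Signal estimation-oriented reduced-rank channel estimation for MIMO communications, Proc. IEEE ChinaSIP, 2015, 982–986.

[7] P. Drineas, I. C. F. Ipsen, Low-rank matrix approximations do not need a singular value gap, arXiv:1801.00670.

[8] T. Vu, E. Chunikhina, R. Raich, Perturbation expansions and error bounds for the truncated singular value decomposition, arXiv:2009.07542.

[9] P. Tran, N. K. Vishnoi, Perturbation bounds for low-rank inverse approximations under noise, arXiv:2510.25571.

[10] M. Reiß, M. Wahl, Non-asymptotic upper bounds for the reconstruction error of PCA, arXiv:1609.03779.

[11] G. W. Stewart, A second order perturbation expansion for small singular values, Linear Algebra Appl. 56 (1984) 231–235.

[12] J. W. Demmel, The probability that a numerical analysis problem is difficult, Math. Comp. 50 (1988) 449–480.

[13] P.-Å. Wedin, Perturbation bounds in connection with singular value decomposition, BIT 12 (1972) 99–111.

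[14] R. A. Horn, C. R. Johnson, Topics in Matrix Analysis, Cambridge University Press, 1991.

[15] G. W. Stewart, J.-G. Sun, Matrix Perturbation Theory, Academic Press, 1990.

[16] R. Bhatia, Matrix Analysis, Springer, 1997.
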